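# Optimal Private Inversion of Second-Moment Matrices via Public Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Bi and Zhang (2026) used a public second-moment matrix to release the regularized inverse second-moment matrix of $n$ unbounded records under $\mu$-Gaussian differential privacy. For small regularization and up to logarithms, their error is $d^{3/2}\|\Sigma^{-1}\|/(\mu n)$, and they require $\mu n\gtrsim d^{3/2}$. We determine the optimal error for every spectrum. Let $M=\Sigma(\Sigma+\lambda I)^{-2}$. Under their hypotheses, we replace $d^{3/2}\|\Sigma^{-1}\|$ by $\sqrt{\operatorname{Tr}M}\,\operatorname{Tr}M^{1/2}$, which can be smaller by a factor of order $d^{3/2}$. No logarithm is lost once $M$ has logarithmic effective rank. We then remove the condition on $\mu n$: given nearly linearly many public and private samples, a polynomial-time estimator attains an explicit rate for every $\mu$. For $\mu\le1$, a local minimax lower bound matches this rate up to logarithmic factors, for every $\Sigma$ and every $\lambda\ge0$. We give an application to ridge regression.

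## 1 Introduction

Differential privacy limits what an analysis can reveal about one record. Its Gaussian version (GDP; Dong et al., 2022) is usually achieved by adding noise to a statistic of bounded sensitivity, so unbounded records must first be truncated. This is delicate for the inverse of a second-moment matrix, on which regression estimates and Newton steps depend, because inversion amplifies the noise.

Public data can supply the scale for truncation. Bie et al. (2022) showed that $d+1$ public samples remove the range assumptions from private Gaussian estimation. Cao, Bi and Zhang (2026), following Cao and Zhang (2025), introduced public-moment-guided truncation (PMT). It whitens the private records with a public second-moment matrix, truncates them, perturbs their second-moment matrix and inverts the result. Their main theorem (Theorem 3.3) bounds the error of this inverse, and is the result we improve.

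Up to logarithms, the same $d^{3/2}$ rate follows from private spectral approximation of a covariance matrix (Kamath et al., 2019). That rate is optimal for nearly isotropic data (Kamath et al., 2022; Narayanan, 2023; Portella and Harvey, 2024). Rates that depend on the spectrum are known for means (Aumüller et al., 2023; Dagan et al., 2024) and for spiked covariances (Cai et al., 2024). For scalar statistics, such as one eigenvalue or one regression coefficient, Brown et al. (2026) trade running time against sample size. We know of no earlier optimal rate for the inverse with a general spectrum, although ill-conditioned spectra are what motivates PMT.

Our contributions are as follows.

- **Influence-guided truncation.** We truncate each record according to its influence on the inverse, and add the final noise after inversion. Under the hypotheses of PMT, the error is governed by $\sqrt{\operatorname{Tr}M}\operatorname{Tr}M^{1/2}/(\mu n)$ (Theorem 3.1).
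- **No stability condition.** A second polynomial-time estimator works for every $\mu$ once both samples have size $d\cdot\mathrm{polylog}(n)$ (Theorem 3.2).
- **Optimality for every spectrum.** A lower bound around every $\Sigma$ matches the second estimator up to logarithms. In a broad regime it matches the first up to a constant (Theorem 3.3).
- **Application to ridge regression.** We obtain an error bound that is at most linear in $d$ and has no condition-number factor (Corollary 4.1).

Several ideas are borrowed. Public whitening comes from the papers above. Square-root allocation of noise is that of Aumüller et al. and Dagan et al., and shrinking truncation radii appear in Biswas et al. (2020). Privatizing a monotone statistic by deleting records follows Raskhodnikova and Smith (2016) and Fang et al. (2022). Our relaxation of the deletions is in the spirit of Hopkins et al. (2023) and d'Aspremont et al. (2007). Extrapolation across sample sizes is the jackknife device used by Koltchinskii (2022). The lower bound builds on Narayanan's inverse-Wishart fingerprinting argument; Setlur et al. (2025) use fingerprinting with public data.

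## 2 Preliminaries and Motivation

### 2.1 Background of Privacy

**Definition 2.1.** Two private datasets are neighbors if they differ in one record. A mechanism is $\mu$-GDP if, for every value of the public data and every pair of neighbors, testing between the two output laws is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.

**Lemma 2.1** (Dong et al., 2022).

1. Adding independent $N(0,\Delta^2/\mu^2)$ noise to the coordinates of a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP.
2. An adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP. Post-processing preserves GDP.
3. The output laws on two neighbors are the images of $N(0,1)$ and $N(\mu,1)$ under a common Markov kernel. Hence their $\chi^2$-divergence is at most $e^{\mu^2}-1$, and for $\mu\le1$ their total variation distance is below $0.39$.

### 2.2 Problems and Motivation

We observe private records $x_1,\dots,x_n\in\mathbb R^d$ and $m$ public records. All are i.i.d. with second moment $\Sigma\succ0$ and satisfy
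$$\|v^\top x\|_{\psi_2}\le K(v^\top\Sigma v)^{1/2}\quad\text{for all }v.\tag{1}$$
Constants $c,C,C_1,C_2$ depend only on the known bound $K$. We write $\|\cdot\|$ for the Euclidean or operator norm. Fix $\lambda\ge0$ and $\eta\in(0,1/2]$, and put
$$L=\log(2n/\eta),\qquad d_\lambda=\operatorname{Tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big),\qquad \theta_\lambda=\frac{\|\Sigma\|}{\|\Sigma\|+\lambda}.$$
As in Cao et al. (2026), the target is
$$\hat\Omega=(\hat\Sigma+\lambda I)^{-1},\qquad \hat\Sigma=\frac1n\sum_ix_ix_i^\top .$$
For $m,n\gtrsim d+\log(1/\eta)$, their stability condition and error bound are, up to constants,
$$\mu n\gtrsim\theta_\lambda d^{3/2}L\sqrt{\log(2d/\eta)},\qquad
\|\tilde\Omega-\hat\Omega\|\lesssim\theta_\lambda^2\|\Sigma^{-1}\|\,\frac{d^{3/2}L\sqrt{\log(2d/\eta)}}{\mu n}.\tag{2}$$

One record $x$ changes $\hat\Omega$ by about $(\hat\Omega x)(\hat\Omega x)^\top/n$. This suggests that the relevant matrix is
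$$M=\Sigma(\Sigma+\lambda I)^{-2},$$
which equals $\Sigma^{-1}$ when $\lambda=0$. Two questions follow.

*How can $\hat\Omega x$ be truncated when $\hat\Omega$ is itself private? What can be released when the stability condition fails?*

Let $\Sigma_0$ be the public second-moment matrix and $M_0=\Sigma_0(\Sigma_0+\lambda I)^{-2}$. Define
$$\zeta_i=\Sigma_0^{-1/2}x_i,\quad \Lambda=\lambda\Sigma_0^{-1},\quad J=I+\Lambda,\quad\Gamma=J^{-1},\quad D=\frac1n\sum_i\zeta_i\zeta_i^\top-I.$$
The *normalized inverse* $\Theta=J(J+D)^{-1}J$ satisfies
$$\hat\Omega=M_0^{1/2}\,\Theta\,M_0^{1/2}.\tag{3}$$

If $\Sigma_0$ uses at least $C(d+\log(1/\eta))$ records, Lemma A.1(1) gives, with probability $1-\eta$,
$$\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le1/16.\tag{4}$$
Since $M^{-1}=\Sigma+2\lambda I+\lambda^2\Sigma^{-1}$, this implies
$$\tfrac12M\preceq M_0\preceq2M,\qquad \operatorname{Tr}\Gamma\le2d_\lambda,\qquad\|\Gamma\|\le2\theta_\lambda.\tag{5}$$

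The accuracy statements in Lemmas 3.1–3.3 and A.2 are conditional on a $\Sigma_0$ satisfying (4). Privacy holds for all data. If a public matrix that must be inverted is singular, the algorithms return $0$.

## 3 Optimal Private Inverse

### 3.1 Influence-guided Truncation

Write $[u]_a=u\min(1,a/\|u\|)$. Given a nonzero public $d\times d$ matrix $N$, Algorithm 1 releases $N^\top\Theta N$. A private pilot $H$ determines the truncation, and a correction term then cancels the pilot's error exactly. The matrices $G_t$ and $G$ are $d\times d$ with independent standard normal entries.

**Algorithm 1 (Influence-guided truncation).**

1. **Parameters.** Set $r^2=C_1(\operatorname{Tr}\Gamma+L\|\Gamma\|)$, $R^2=C_1(\|N\|_F^2+L\|N\|^2)$, $T=\lceil\log_2(2d)\rceil$ and $R_t=2^{T-t}R$.
2. **Transform.** Set $z_i=[\Gamma^{1/2}\zeta_i]_r$, $\;S=I-\Gamma+\frac1n\sum_iz_iz_i^\top$ and $H_0=V=\Gamma^{-1/2}N$.
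3. **Pilot.** For $t=0,\dots,T$, compute
$$E_t=V-(I-\Gamma)H_t-\frac1n\sum_iz_i\,[H_t^\top z_i]_{2R_t}^\top.$$
If $t<T$, set $H_{t+1}=H_t+E_t+\frac{4rR_t\sqrt{2T}}{\mu n}G_t$.
4. **Correct.** Let $\bar E$ be $E_T$ with singular values capped at $2R/r$. Let $\bar S$ be $S$ with eigenvalues raised to at least $1/2$. With $H=H_T$ and $u_i=[H^\top z_i]_{2R}$, set
$$F=V^\top H+H^\top V-H^\top(I-\Gamma)H-\frac1n\sum_iu_iu_i^\top+\bar E^\top\bar S^{-1}\bar E.$$
5. **Output** $F+\sigma G$, where $\sigma=72\sqrt2R^2/(\mu n)$.

**Lemma 3.1** (Exact recovery). Let $\Lambda$ be any public positive semidefinite matrix. Algorithm 1 is $\mu$-GDP. If $n\ge C(d+\log(1/\eta))$ and $\mu n\ge Cr^2\sqrt{(d+\log(1/\eta))\log(2d)}$, then $F=N^\top\Theta N$ with probability at least $1-C\eta$.

To estimate $\hat\Omega$, set
$$B=\frac{M_0}{\operatorname{Tr}M_0}+\frac{M_0^{1/2}}{\operatorname{Tr}M_0^{1/2}},\qquad U=M_0^{1/2}B^{-1/2}.$$
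Run Algorithm 1 with $N=B^{1/2}$, and let $\tilde\Omega$ be the symmetric part of $U(F+\sigma G)U$.

**Theorem 3.1** (Sharp DP inverse). The estimator $\tilde\Omega$ is $\mu$-GDP. Suppose $m,n\ge C(d+\log(1/\eta))$ and
$$\mu n\ge C(d_\lambda+L\theta_\lambda)\sqrt{(d+\log(1/\eta))\log(2d)}.\tag{6}$$
Put $\rho=(\operatorname{Tr}M^{1/2})^2/\operatorname{Tr}M\in[1,d]$. With probability at least $1-C\eta$,
$$\|\tilde\Omega-\hat\Omega\|\le C\,\frac{(\operatorname{Tr}M+L\|M\|)\big(\sqrt\rho+\sqrt{\log(1/\eta)}\big)}{\mu n}.\tag{7}$$
In particular, if $\operatorname{Tr}M\ge L\|M\|$, then
$$\|\tilde\Omega-\hat\Omega\|\le C\,\frac{\sqrt{\operatorname{Tr}M}\;\operatorname{Tr}M^{1/2}}{\mu n}.\tag{8}$$

### 3.2 Removing the Stability Condition

Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $M$, and let $\bar m=\min(m,n)$. Define
$$\alpha_j=\sum_{a\le j}\omega_a,\qquad\gamma_k=\sum_{a\le k}\sqrt{\omega_a},\qquad
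\mathcal R(\Sigma)=\max_{1\le j\le k\le d}\frac{\sqrt{\alpha_j}\;\gamma_k}{\mu n+\sqrt{jk\bar m}}.$$
Always $\mathcal R(\Sigma)\le\sqrt{\operatorname{Tr}M}\operatorname{Tr}M^{1/2}/(\mu n)$. In this subsection we assume
$$\bar m\ge CL^4(d+L).\tag{9}$$

Use $\lceil m/2\rceil$ public records for $\Sigma_0$. Rotate the coordinates so that $M_0$ is diagonal with nonincreasing entries. Let $\Pi_k$ project onto the first $k$ coordinates. Let $\mathcal V$ consist of the vectors $e_a$ and $(e_a\pm e_b)/\sqrt2$ for $a\ne b$.

**Public prediction.** A further $m'=\lfloor\bar m/2\rfloor$ public records are used to predict $\Theta$. The mean of an empirical inverse depends on the sample size, so we extrapolate to size $n$. For $s=1,\dots,q$, where $q=\lceil L\rceil$, let $\Theta^{(s)}$ be the normalized inverse of the first $n_s=\lfloor m'/s^2\rfloor$ of these records, with the same $\Sigma_0$. Put
$$\check\Theta=\sum_{s=1}^qw_s\Theta^{(s)},\qquad w_s=\prod_{l\ne s}\frac{1/n_l-1/n}{1/n_l-1/n_s}.$$

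**Lemma 3.2** (Public prediction). With probability at least $1-C\eta$, for all $k\le d$ and $v\in\mathcal V$,
$$\|\Pi_k(\check\Theta-\Theta)\Pi_k\|\le CL^2\sqrt{\frac{k+L}{\bar m}},\qquad|v^\top(\check\Theta-\Theta)v|\le\delta:=\sqrt{\frac L{d+L}}.$$

**Entries of low sensitivity.** Let $(h,o)\in\mathbb R^d\times\mathbb R^n$ be an auxiliary square-integrable random vector, with expectation denoted by $\tilde{\mathbb E}$. Call $o$ *$s$-thin* if
$$\sum_{i,l}a_ia_l\,|\tilde{\mathbb E}o_io_l|\le s\sum_ia_i^2\,\tilde{\mathbb E}o_i^2\quad\text{for all }a\in[0,\infty)^n.$$
This relaxes the requirement that $o$ have at most $s$ nonzero entries. For $v\in\mathcal V$ define
$$g_{v,s}=\sup\Big\{\tilde{\mathbb E}\Big[2v^\top Jh-h^\top\Lambda h-\frac1n\sum_i(\zeta_i^\top h-o_i)^2\Big]:\ \tilde{\mathbb E}\|h\|^2\le4,\ o\text{ is }s\text{-thin}\Big\},$$
$$\tilde f_v=\max_{s\in\{0,\dots,n\}}\big\{\min(g_{v,s},\ v^\top\check\Theta v+\delta)-\tau s\big\},\qquad\tau=C_2L/n.$$

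**Lemma 3.3** (Low-sensitivity extension). Each $\tilde f_v$ has sensitivity at most $\tau$. With probability at least $1-C\eta$, we have $\tilde f_v=v^\top\Theta v$ for all $v\in\mathcal V$.

The proof controls the relaxation only up to about $n/\sqrt d$ deleted records. The public prediction has accuracy about $1/\sqrt d$, which is just enough to make larger deletions irrelevant.

**Algorithm 2 (Blockwise release).**

1. **Entries.** Set $\bar\Theta_{aa}=\tilde f_{e_a}$ and $\bar\Theta_{ab}=\frac12(\tilde f_{(e_a+e_b)/\sqrt2}-\tilde f_{(e_a-e_b)/\sqrt2})$ for $a\neq b$.
2. **Blocks.** For each of the $p_d=\lfloor\log_2d\rfloor+1$ powers of two $j\le d$, let $I_j=\{j,\dots,\min(2j-1,d)\}$.
3. **Release.** If $\sqrt{jk\bar m}\le\mu n$, let the block $I_j\times I_k$ of $\tilde\Theta$ be that of $\bar\Theta$ plus independent $N(0,p_d^2\tau^2jk/\mu^2)$ entries. Otherwise copy the block from $\check\Theta$.
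4. **Output** the symmetric part $\tilde\Omega$ of $M_0^{1/2}\tilde\Theta M_0^{1/2}$.

**Theorem 3.2** (DP inverse for every privacy level). Assume (9). For every $\mu>0$, Algorithm 2 is $\mu$-GDP, and with probability at least $1-C\eta$,
$$\|\tilde\Omega-\hat\Omega\|\le CL^{7/2}\,\mathcal R(\Sigma).$$

**Remark 3.1** (Running time). Only the second moments of $(1,h,o)$ enter $g_{v,s}$. With $O=\tilde{\mathbb E}oo^\top$, thinness holds exactly when some symmetric $Z$ satisfies $|O_{il}|\le Z_{il}$ and $Z\preceq s\operatorname{Diag}(O)$. The objective is coercive in $o$, so the feasible set may be taken bounded. Algorithm 2 therefore solves $O(nd^2)$ semidefinite programs of polynomial size. A deterministic solver with additive accuracy $\tau/(d(1+\mu))$ suffices: the sensitivity becomes at most $3\tau$, and tripling the noise changes only constants.

### 3.3 Lower Bound and Comparison

**Theorem 3.3** (Local minimax lower bound). There are absolute constants $c,C,\eta_0>0$ with the following property. Let $\Sigma_*\succ0$, $\lambda\ge0$, $0<\mu\le1$, $m\ge d$ and $n\ge Cd$. For every $\mu$-GDP estimator $\tilde\Omega$, which may depend on $\Sigma_*$, there is a $\Sigma$ with $\frac12\Sigma_*\preceq\Sigma\preceq2\Sigma_*$ such that, for $N(0,\Sigma)$ records,
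$$\mathbb P\big(\|\tilde\Omega-\hat\Omega\|>c\,\mathcal R(\Sigma_*)\big)>\eta_0.$$

We now compare these results with (2).

- **Never worse.** We have $d_\lambda\le d\theta_\lambda$, $\|M\|\le\theta_\lambda^2\|\Sigma^{-1}\|$ and $(d+\log(1/\eta))\log(2d)\le d\log(2d/\eta)$. Up to constants, the condition in (2) therefore implies (6), and (7) is at most the bound in (2).
- **Optimal.** As in (5), $\mathcal R$ varies by at most a factor of $2$ from $\mathcal R(\Sigma_*)$ on the neighborhood in Theorem 3.3. So under (9) and for $\mu\le1$, it is the minimax rate up to $L^{7/2}$. Taking $j=k=d$ shows that (8) is optimal up to a constant whenever $\mu n\gtrsim d\sqrt{\bar m}$. For $m\asymp d$ and $\lambda\le\|\Sigma\|$, the condition in (2) implies this inequality.
- **Polynomially better under ill-conditioning.** Let $\lambda=0$ and let $\Sigma$ have eigenvalues $1,2^p,\dots,d^p$. The table shows $\mu n$ times the error bound, without logarithms.

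| | $0\le p\le1$ | $1\le p\le2$ | $p\ge2$ | Private samples required |
|---|---|---|---|---|
| Cao et al. (2026) | $d^{3/2}$ | $d^{3/2}$ | $d^{3/2}$ | $d+d^{3/2}/\mu$ |
| Theorem 3.2 | $d^{3/2-p}$ | $d^{1-p/2}$ | $1$ | $d$ |

## 4 Application to Penalized Regression

Suppose each record is a pair $(x,y)\in\mathbb R^{d+1}$ that satisfies (1) with a nonsingular joint second moment. This includes the linear model with independent Gaussian noise. Let $\hat\beta$ and $\beta_0$ be the ridge estimators computed from the private and public samples. Let $\sigma_0^2$ be the mean squared residual of $\beta_0$ on the public sample. The matrix $M$ still refers to the covariates.

**Corollary 4.1** (DP ridge regression). Suppose $m,n\ge C(d+\log(1/\eta))$ and $\mu n\ge C(d+L)\sqrt{(d+\log(1/\eta))\log(2d)}$. One call to Algorithm 1 yields a $\mu$-GDP estimator $\tilde\beta$ such that, with probability at least $1-C\eta$,
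$$\|\tilde\beta-\hat\beta\|\le CL\sqrt{\log(1/\eta)}\;\frac{\sigma_0\operatorname{Tr}M^{1/2}}{\mu n}.$$

For $\lambda=0$, the factor $\sigma_0\operatorname{Tr}M^{1/2}$ is at most $\sigma_0d\|\Sigma^{-1}\|^{1/2}$. The corresponding factor in Theorem 4.2 of Cao et al. (2026) is $d^{3/2}\|\Sigma^{-1}\|\|\Sigma\|\|\beta\|$.

## 5 Conclusion

With nearly linearly many public and private samples, the minimax error of the private inverse is $\mathcal R(\Sigma)$ up to logarithms, and it is attained in polynomial time. The factor $d^{3/2}$ is the worst case over spectra, and no stability condition on $\mu n$ is needed. The logarithmic gap in Theorem 3.2 and the lower bound for $\mu>1$ remain open.

## A Useful Tools

**Lemma A.1** (Standard bounds). In parts 1 and 2, let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. with $\|v^\top\zeta\|_{\psi_2}\le2K\|v\|$.

1. $\mathbb P\big(\|\frac1\ell\sum_{i\le\ell}\zeta_i\zeta_i^\top-\mathbb E\zeta\zeta^\top\|>t\big)\le2\cdot9^de^{-c\ell\min(t,t^2)}$.
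2. For fixed $A$, we have $\|A\zeta\|^2\le C(\|A\|_F^2+u\|A\|^2)$ with probability at least $1-e^{-u}$.
3. For a standard Gaussian matrix $G$ and fixed $A,B$, with probability at least $1-e^{-u}$,
$$\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|+\sqrt{2u}\,\|A\|\|B\|.$$
4. Let $W$ be the second-moment matrix of $\ell\ge C(p,\varepsilon)d$ standard normal vectors. Then $\|W-I\|$ and $\|W^{-1}-I\|$ have $L^p$ norm at most $\varepsilon$.

Part 1 is the net argument in Vershynin (2010, Theorem 5.39). Part 2 is Hsu et al. (2012), applied after centering. Part 3 is Halko et al. (2011, Propositions 10.1 and 10.3). Their Proposition 10.4 gives $\mathbb P(\|W^{-1}\|>4e^2t^2)\le t^{-(\ell-d)}$ for $t\ge1$ and $\ell\ge2d+4$. Together with part 1 and $W^{-1}-I=W^{-1}(I-W)$, this gives part 4.

**Lemma A.2** (Influence of one record). Let $n\ge C(d+\log(1/\eta))$. Put
$$\xi_i=J(J+D)^{-1}\zeta_i,\qquad P_{il}=\zeta_i^\top(J+D)^{-1}\zeta_l/n.$$
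For $C_1$ large enough, with probability at least $1-C\eta$, we have $\|D\|\le1/8$ and, for all $i\ne l$ and $v\in\mathcal V$,
$$\|\Gamma^{1/2}\zeta_i\|\le r,\quad\|N^\top\xi_i\|\le R,\quad(v^\top\xi_i)^2\le CL,\quad P_{ii}\le\tfrac14,\quad|P_{il}|\le\frac{C\sqrt{L(d+L)}}n.$$

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

Privacy follows from Lemma 3.1. By (5) and (6), the accuracy part of that lemma applies. With (3), it shows that the error before symmetrization is $\sigma UGU$ with probability at least $1-C\eta$.

The matrices $B$ and $M_0$ commute, so $U^2=M_0B^{-1}$. Keeping one term of $B$ at a time gives
$$\|U\|^2\le\operatorname{Tr}M_0,\qquad\|U\|_F^2\le(\operatorname{Tr}M_0^{1/2})^2.$$
Also $\operatorname{Tr}B=2$. Since $\operatorname{Tr}M_0\le\|M_0\|^{1/2}\operatorname{Tr}M_0^{1/2}$, we have $\|B\|\le2\|M_0\|/\operatorname{Tr}M_0$. Thus
$$\sigma\le\frac C{\mu n}\Big(1+\frac{L\|M_0\|}{\operatorname{Tr}M_0}\Big).$$
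Lemma A.1(3) and (5) now give (7). If $\operatorname{Tr}M\ge L\|M\|$, then $\rho\ge\operatorname{Tr}M/\|M\|\ge\log(1/\eta)$, and (8) follows. ∎

### B.2 Proof of Theorem 3.2

**1. Privacy.** By Lemma 3.3, block $I_j\times I_k$ of $\bar\Theta$ has Frobenius sensitivity at most $\tau\sqrt{jk}$. Its release is $(\mu/p_d)$-GDP, and there are at most $p_d^2$ releases.

**2. Accuracy.** Work on the events of Lemmas 3.2 and 3.3, where $\bar\Theta=\Theta$. Consider a block of $\tilde\Theta-\Theta$ with $j\le k$; the case $j>k$ is the same.

If the block is released privately, Lemma A.1(3) and a union bound show that its norm is at most
$$\frac{Cp_d\tau\sqrt{jk}}\mu\sqrt{k+L}\le CL^{5/2}\frac{k\sqrt j}{\mu n}.$$
If it is copied from $\check\Theta$, Lemma 3.2 bounds its norm by
$$CL^2\sqrt{\frac{2k+L}{\bar m}}\le CL^{5/2}\frac{k\sqrt j}{\sqrt{jk\bar m}}.$$
The algorithm chooses the option with the larger denominator.

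Multiplying by $M_0^{1/2}$ on both sides costs a factor of at most $2\sqrt{\omega_j\omega_k}$, by (5). Since $j\omega_j\le\alpha_j$ and $k\sqrt{\omega_k}\le\gamma_k$, every block of the error has norm at most $CL^{5/2}\mathcal R(\Sigma)$. The whole error is at most $p_d\le CL$ times this. ∎

### B.3 Proof of Theorem 3.3

Notation introduced here is local to this proof. Suppose that $\mathbb P(\|\tilde\Omega-\hat\Omega\|>r)\le\eta_0$ throughout the neighborhood, for some $r>0$. We show that $r\gtrsim\mathcal R(\Sigma_*)$.

Define $M$ from $\Sigma_*$. Choose coordinates in which both are diagonal and $M_{aa}=\omega_a$. Fix $j\le k$, and write $\alpha=\alpha_j$ and $\gamma=\gamma_k$.

**1. Prior and test statistic.** Let $C_0$ be a large integer, $n\ge C_0d$ and $\nu=C_0m$. Draw $\Xi$ from the inverse Wishart law with scale $\nu I$ and $\nu+d+1$ degrees of freedom. Its mean is $I$, and its entries have variance at most $2/(\nu-2)$. Given $\Xi$, each record is $\Sigma_*^{1/2}z$ with $z\sim N(0,\Xi)$. By Lemma A.1(4), for $C_0$ large, $\frac12I\preceq\Xi\preceq2I$ with probability at least $1-\eta_0$.

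For the private dataset $X$, put
$$\vartheta(X)=\Pi_jM^{1/2}\hat\Omega\,\Pi_k,\qquad\tilde\vartheta=\Pi_jM^{1/2}\tilde\Omega\,\Pi_k,\qquad e=\tilde\vartheta-\vartheta(X).$$
Let $t=3r\sqrt\alpha$. Since $\|e\|_F\le\sqrt\alpha\|\tilde\Omega-\hat\Omega\|$, we have $\mathbb P(\|e\|_F>t/3)\le2\eta_0$. Define
$$\phi(Y)=\frac{tY}{\max(t,\|Y\|_F)},\qquad s_i=\Pi_j(z_iz_i^\top-\Xi)\Pi_k.$$

**2. Total correlation.** By conjugacy, the posterior mean of $\Xi$ is $(\nu I+\sum zz^\top)/(\nu+m+n)$, where the sum runs over all records. Hence $s_0+\sum_{i=1}^ns_i$ has mean zero given the data and the output, where
$$s_0=\Pi_j\Big(\nu(I-\Xi)+\sum_{\rm public}(zz^\top-\Xi)\Big)\Pi_k.$$
Summing entrywise variances gives $\mathbb E\|s_0\|_F^2\le C\nu jk$ and $\mathbb E\|\sum_{i=1}^ns_i\|_F^2\le Cnjk$. The matrix $\phi(e)$ depends only on the data and the output, and $\|\phi(e)\|_F\le t$. Cauchy–Schwarz, with either variance bound, gives
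$$\sum_{i=1}^n\mathbb E\langle s_i,\phi(e)\rangle\le Ct\sqrt{C_0\,jk\bar m}.\tag{10}$$

**3. Consequences of privacy.** Fix $i$, and write $z=z_i$ and $s=s_i$. Let $X'$ replace $z$ by a conditionally independent copy $z'$. Put
$$e'=\tilde\vartheta-\vartheta(X'),\qquad\Delta=e-e'=\vartheta(X')-\vartheta(X).$$

Let $f=\langle s,\phi(e')\rangle$, and let $f'$ be the same expression with the mechanism run on $X'$. Given everything except $z$, the variable $f'$ is a centered Gaussian quadratic form with $L^4$ norm at most $Ct\|\Xi\|$. Thus $\mathbb Ef'=0$ and $\|f'\|_{L^4}\le Ct$.

Apply Lemma 2.1(3) and Cauchy–Schwarz conditionally on $\Xi$ and all records, and then average. This gives
$$|\mathbb Ef|\le\sqrt{e^{\mu^2}-1}\,\|f'\|_{L^2}\le C\mu t,\qquad\mathbb Ef^2\le e^{\mu^2/2}\|f'\|_{L^4}^2\le Ct^2.\tag{11}$$

Next, let $p(X)$ be the probability that $\|e\|_F>t/3$, given $X$ and the public data. By Markov's inequality, $p(X)$ and $p(X')$ are both at most $1/4$ except with probability $16\eta_0$. In that case the output on $X$ lies within $t/3$ of $\vartheta(X)$ with probability at least $3/4$. It lies within $t/3$ of $\vartheta(X')$ with probability at least $3/4-0.39>1/4$. The two balls therefore meet, so $\|\Delta\|_F\le2t/3$. Consequently the event
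$$\mathcal B=\{\max(\|e\|_F,\|e'\|_F)>t\}$$
has probability at most $18\eta_0$.

**4. Influence of a record.** Let $\Lambda=\lambda\Sigma_*^{-1}$ and $W=\frac1n\sum_{l\ne i}z_lz_l^\top$. Put
$$A=(I+\Lambda)(W+\Lambda)^{-1},\qquad h(w)=w^\top(W+\Lambda)^{-1}w/n.$$
Then $\|A-I\|\le\|W-I\|\|W^{-1}\|$. Fix $\varepsilon\in(0,1)$. By Lemma A.1(4) and Hölder's inequality, for $C_0$ large, each of $\|A-I\|$, $\|\Xi-I\|$ and $h(z)$ has $L^{32}$ norm at most $\varepsilon$.

Set $P=\Pi_jM$ and $Q=\Pi_kM^{1/2}$, whose traces are $\alpha$ and $\gamma$. The Sherman–Morrison formula gives $n\Delta=Y(z)-Y(z')$, where
$$Y(w)=\frac{PAww^\top A^\top Q}{1+h(w)},\qquad
\langle s,Y(w)\rangle=\frac{(z^\top PAw)(z^\top QAw)-w^\top A^\top P\,\Xi\,QAw}{1+h(w)}.$$

Write $z=\Xi^{1/2}g$ and $z'=\Xi^{1/2}g'$, where $g,g'$ are standard normal and independent of $(\Xi,W)$. By the singular value decomposition, $g^\top Zg$ and $g^\top Zg'$ have $L^p$ norm at most $C_p$ times the nuclear norm of a fixed matrix $Z$. Apply this conditionally to each form above, and to the two factors in $\|Y(w)\|_F^2\le\|PAw\|^2\|QAw\|^2$. Hölder's inequality yields
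$$\|\langle s,\Delta\rangle\|_{L^2}+\big\|\|\Delta\|_F\big\|_{L^4}\le C\alpha\gamma/n.\tag{12}$$

The same estimate shows that replacing $A,\Xi,h$ by $I,I,0$ changes $\mathbb E\langle s,Y(z)\rangle$ by at most $C\varepsilon\alpha\gamma$. After this replacement, the expectation is
$$\mathbb E\big[(g^\top Pg)(g^\top Qg)-g^\top PQg\big]=\alpha\gamma+\operatorname{Tr}(PQ)\ge\alpha\gamma.$$
Also $\mathbb E\langle s,Y(z')\rangle=0$, by conditional independence. Therefore
$$\mathbb E\langle s,\Delta\rangle\ge(1-C\varepsilon)\alpha\gamma/n.\tag{13}$$

**5. Conclusion.** From the definition of $\phi$,
$$\phi(e)-\phi(e')=a\Delta+b\,\phi(e'),\qquad a=\frac t{\max(t,\|e\|_F)},\quad b=\frac{\max(t,\|e'\|_F)}{\max(t,\|e\|_F)}-1.$$
Here $0<a\le1$ and $|b|\le\|\Delta\|_F/t$. Outside $\mathcal B$, we have $a=1$ and $b=0$. By (11)–(13) and Hölder's inequality,
$$\mathbb E\langle s,\phi(e)\rangle-\mathbb Ef\ge\mathbb E\langle s,\Delta\rangle-\mathbb E\Big[\mathbf 1_{\mathcal B}\Big(|\langle s,\Delta\rangle|+\frac{\|\Delta\|_F|f|}t\Big)\Big]\ge\big(1-C\varepsilon-C\eta_0^{1/4}\big)\frac{\alpha\gamma}n.$$

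The constant here does not depend on $\varepsilon$, $\eta_0$ or $C_0$. Choose $\varepsilon$ and $\eta_0$ so that the last bracket is at least $1/2$, and then choose $C_0$. Summing over $i$ and using (10) and (11) gives
$$\alpha\gamma\le Ct\big(\mu n+\sqrt{jk\bar m}\big).$$
Substitute $t=3r\sqrt\alpha$ and maximize over $j\le k$. ∎

### B.4 Proof of Corollary 4.1

Let $\Sigma_0^+$ and $\hat\Sigma^+$ be the public and private second-moment matrices of $(x,y)$. Let $\Lambda^+=\operatorname{diag}(\lambda I_d,0)$. Run Algorithm 1 in dimension $d+1$, whitening by $\Sigma_0^+$ and taking $\Lambda=(\Sigma_0^+)^{-1/2}\Lambda^+(\Sigma_0^+)^{-1/2}$.

Let $s_0^2=\sigma_0^2+\lambda\|\beta_0\|^2$, and let $\hat s^2$ be its private analogue. The normal equations say
$$(\Sigma_0^++\Lambda^+)\binom{-\beta_0}1=s_0^2e_{d+1},\qquad(\hat\Sigma^++\Lambda^+)\binom{-\hat\beta}1=\hat s^2e_{d+1}.$$
Define
$$n_u=(\Sigma_0^+)^{1/2}\binom{(\Sigma_0+\lambda I)^{-1}u}0,\qquad n_*=\frac{(\Sigma_0^+)^{1/2}}{\sigma_0}\binom{-\beta_0}1.$$
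Then $\|n_u\|^2=u^\top M_0u$, $\|n_*\|=1$ and $n_u^\top Jn_*=0$. With $\kappa=s_0^2/\hat s^2$ and $p=\kappa(\hat\beta-\beta_0)$, the normal equations also give
$$n_u^\top\Theta n_*=-u^\top p/\sigma_0,\qquad n_*^\top\Theta n_*=\kappa s_0^2/\sigma_0^2.$$
When $\|D\|\le1/8$, we have $\kappa\in[8/9,8/7]$ and $\|\Theta-J\|\le1/7$. Hence $\|p\|\le\sigma_0\|M_0\|^{1/2}$.

Take as the columns of $N$ the vectors $n_{u_a}$, with $u_a=M_0^{-1/4}e_a/(\operatorname{Tr}M_0^{1/2})^{1/2}$, followed by $n_*$. Then $\|N\|_F^2=2$ and $\sigma\le CL/(\mu n)$. By Lemma 3.1, the last column of the output gives
$$\tilde p=p+\sigma\sigma_0(\operatorname{Tr}M_0^{1/2})^{1/2}M_0^{1/4}g,\qquad\tilde\kappa=\kappa+\sigma(\sigma_0^2/s_0^2)g_0,$$
with $g$ and $g_0$ standard normal. With probability at least $1-C\eta$,
$$\|\tilde p-p\|\le C\sigma\sigma_0\sqrt{\log(1/\eta)}\operatorname{Tr}M_0^{1/2},\qquad|\tilde\kappa-\kappa|\le C\sigma\sqrt{\log(1/\eta)}\le\tfrac14.$$
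By (5), the estimator $\tilde\beta=\beta_0+\tilde p/\tilde\kappa$ has the stated error. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma A.2

By (4) and Lemma A.1(1)–(2), with probability at least $1-C\eta$ we have $\|D\|\le1/8$, $\|\Gamma^{1/2}\zeta_i\|\le r$ and $\|\zeta_i\|^2\le C(d+L)\le n/8$ for all $i$. In particular $P_{ii}\le1/4$, and $D_i=D-\zeta_i\zeta_i^\top/n$ has norm at most $1/4$.

The matrix $D_i$ is independent of $\zeta_i$. When $\|D_i\|\le1/4$, both $(J+D_i)^{-1}$ and $J(J+D_i)^{-1}=I-D_i(J+D_i)^{-1}$ have norm at most $4/3$. By Sherman–Morrison,
$$(J+D)^{-1}\zeta_i=c_i(J+D_i)^{-1}\zeta_i\quad\text{with }0<c_i\le1.$$
Condition on the other records. Apply Lemma A.1(2) with $u=3L$ to the matrices $N^\top J(J+D_i)^{-1}$, $v^\top J(J+D_i)^{-1}$ and $\zeta_l^\top(J+D_i)^{-1}$. A union bound over $O(n^3)$ events finishes the proof. ∎

### C.2 Proof of Lemma 3.1

**1. Privacy.** Sensitivities here are in Frobenius norm, with earlier releases held fixed. The matrix $E_t$ has sensitivity at most $4rR_t/n$, so each of the $T$ pilot updates is $(\mu/\sqrt{2T})$-GDP.

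The maps $E_T\mapsto\bar E$ and $S\mapsto\bar S$ are Euclidean projections onto convex sets. So $\bar E$ and $\bar S$ have sensitivities at most $4rR/n$ and $2r^2/n$. Since $\|\bar S^{-1}\|\le2$, the sensitivity of $\bar S^{-1}$ is at most $8r^2/n$. Using $\|\bar E\|\le2R/r$, the sensitivity of $F$ is at most
$$\frac{8R^2}n+2\cdot\frac{2R}r\cdot2\cdot\frac{4rR}n+\frac{4R^2}{r^2}\cdot\frac{8r^2}n=\frac{72R^2}n.$$
The last release is therefore $(\mu/\sqrt2)$-GDP, and composition gives $\mu$-GDP.

**2. The pilot.** Work on the event of Lemma A.2. By Lemma A.1(3), we may also assume $\|G_t\|\le C\sqrt{d+\log(1/\eta)}$ for all $t$. Then $z_i=\Gamma^{1/2}\zeta_i$ and $S=I+\Gamma^{1/2}D\Gamma^{1/2}$, so $\|S-I\|\le1/8$. The matrix $H_*=S^{-1}V$ satisfies $H_*^\top z_i=N^\top\xi_i$, which has norm at most $R$.

We show by induction that $r\|H_t-H_*\|\le R_t$. First, $H_0-H_*=S^{-1}\Gamma^{1/2}DN$, so
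$$r\|H_0-H_*\|\le r\|N\|\le\sqrt d\,R\le R_0.$$
If the claim holds at $t$, then $\|H_t^\top z_i\|\le R+R_t\le2R_t$. No truncation occurs, so $E_t=V-SH_t$. For $t<T$ it follows that
$$r\|H_{t+1}-H_*\|\le\frac{R_t}8+\frac{4r^2R_t\sqrt{2T}}{\mu n}\|G_t\|\le\frac{R_t}2,$$
by the assumption on $\mu n$.

**3. Recovery.** At $t=T$ we obtain $u_i=H^\top z_i$ and $\|E_T\|=\|S(H_*-H)\|\le2R/r$. Hence $\bar E=V-SH$ and $\bar S=S$. Therefore
$$F=V^\top H+H^\top V-H^\top SH+(V-SH)^\top S^{-1}(V-SH)=V^\top S^{-1}V=N^\top\Theta N.\qquad∎$$

### C.3 Proof of Lemma 3.2

Consider a sample of size $\ell\in\{n_1,\dots,n_q,n\}$, with its own matrices $D$ and $\Theta$. By (9), $\ell\ge CL^2(d+L)$. For a fixed unit vector $v$, put
$$f_v=\max_{\|h\|\le2}\Big\{2v^\top Jh-h^\top\Lambda h-\frac1\ell\sum_{i\le\ell}(\zeta_i^\top h)^2\Big\}.$$
Always $|f_v-v^\top Jv|\le4\|D\|$. If $\|D\|\le1/4$, the unconstrained maximizer $(J+D)^{-1}Jv$ has norm at most $4/3$, so $f_v=v^\top\Theta v$. By (4) and Lemma A.1(1),
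$$\mathbb P(\|D\|>t)\le e^{-c\ell t}\qquad(t\ge1/4).\tag{14}$$

**1. Fluctuation.** Let $f_v^{-i}$ omit the $i$th square, and let $h_i$ be its maximizer. Then
$$0\le f_v^{-i}-f_v\le(\zeta_i^\top h_i)^2/\ell,$$
where $h_i$ is independent of $\zeta_i$ and $\|h_i\|\le2$. The $i$th Doob martingale difference of $f_v$ equals that of $f_v-f_v^{-i}$. By Jensen's inequality, its conditional $\psi_1$ norm is at most $C/\ell$. Multiplying conditional moment generating functions gives Bernstein's bound
$$\mathbb P\big(|f_v-\mathbb Ef_v|>C\sqrt{u/\ell}\big)\le2e^{-u}\qquad(u\le\ell).\tag{15}$$

**2. Mean.** Truncate the Neumann series of $\Theta$ to
$$\pi(D)=J-D\sum_{p=0}^{q-1}(-\Gamma D)^p.$$
The difference $|f_v-v^\top\pi(D)v|$ is at most $4^{-q}\le1/n$ when $\|D\|\le1/4$, and at most $2(4\|D\|)^q$ otherwise. By (14) and $\ell\ge Cq$,
$$|\mathbb Ef_v-v^\top\mathbb E\pi(D)v|\le C/n.\tag{16}$$

Write $D=\frac1\ell\sum_i(\zeta_i\zeta_i^\top-I)$, and expand the term of $\pi(D)$ of degree $p\in\{1,\dots,q\}$. Group the index tuples by their pattern of equalities. A pattern with $b\ge1$ distinct indices contributes, in expectation, a fixed matrix times $\ell(\ell-1)\cdots(\ell-b+1)/\ell^p$.

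Thus $\mathbb E\pi(D)=Q(1/\ell)$ for a single matrix polynomial $Q$ of degree at most $q-1$. Lagrange interpolation gives
$$\sum_sw_sQ(1/n_s)=Q(1/n).\tag{17}$$

**3. Weights.** Since $m'\ge2q^5$, we have $s^2\le m'/n_s\le s^2+1/q$. Also $0<m'/n\le1$. Hence
$$|w_s|\le\Big(\frac{1+1/q}{1-1/(3q)}\Big)^q\prod_{l\ne s}\frac{l^2}{|l^2-s^2|}\le C\,\frac{2(q!)^2}{(q-s)!\,(q+s)!}\le2C.$$

**4. Conclusion.** By (14), all $q+1$ matrices $D$ have norm at most $1/4$ with probability at least $1-\eta$. Let $1\le u\le n_q$. On this event, outside a further set of probability $2(q+1)e^{-u}$, (15)–(17) give
$$|v^\top(\check\Theta-\Theta)v|\le C\sum_{s\le q}s\sqrt{u/m'}+Cq/n\le CL^2\sqrt{u/\bar m}.$$
Take $u=4L$ for each $v\in\mathcal V$; by (9), the bound is then at most $\delta$. For each $k$, take $u=3k+4L$ on a $1/4$-net of the unit sphere of the range of $\Pi_k$, with at most $9^k$ points. A union bound proves both claims. ∎

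### C.4 Proof of Lemma 3.3

**1. Sensitivity.** Let $X$ and $X'$ differ in record $i$, and let $(h,o)$ be feasible for $g_{v,s}(X)$. Set $o'_i=\zeta_i'^\top h$ and $o'_l=o_l$ for $l\ne i$. The $i$th square now vanishes, so the objective for $X'$ is at least that for $X$.

We check that $o'$ is $(s+1)$-thin. For $a\ge0$, put $A^2=a_i^2\tilde{\mathbb E}o_i'^2$ and $B^2=\sum_{l\ne i}a_l^2\tilde{\mathbb E}o_l^2$. Thinness of $o$ gives $\tilde{\mathbb E}(\sum_{l\ne i}\pm a_lo_l)^2\le sB^2$ for every choice of signs. By Cauchy–Schwarz,
$$\sum_{l,l'}a_la_{l'}|\tilde{\mathbb E}o'_lo'_{l'}|\le A^2+2\sqrt s\,AB+sB^2\le(s+1)(A^2+B^2).$$

So $g_{v,s+1}(X')\ge g_{v,s}(X)$. Every $o$ is $n$-thin, so the maximum defining $\tilde f_v$ is unchanged if $s$ ranges over all nonnegative integers. The cap $v^\top\check\Theta v+\delta$ is public. It follows that $\tilde f_v(X')\ge\tilde f_v(X)-\tau$, and symmetry gives the sensitivity bound.

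**2. Exactness.** Work on the events of Lemmas A.2 and 3.2. The choice $h=(J+D)^{-1}Jv$, $o=0$ gives $g_{v,0}\ge v^\top\Theta v$. The cap lies in $[v^\top\Theta v,\ v^\top\Theta v+2\delta]$. Hence $\tilde f_v\ge v^\top\Theta v$.

For the reverse inequality, fix $o$ and maximize the expression inside $\tilde{\mathbb E}$ over all $h\in\mathbb R^d$. With $P$ as in Lemma A.2, the maximum is
$$v^\top\Theta v+\frac2n\sum_io_i\,v^\top\xi_i-\frac1no^\top(I-P)o.$$

Let $o$ be $s$-thin and put $A^2=\tilde{\mathbb E}\|o\|^2$. Then $\sum_{i,l}|\tilde{\mathbb E}o_io_l|\le sA^2$. For $s\le s_0:=cn/\sqrt{L(d+L)}$, Lemma A.2 gives
$$\tilde{\mathbb E}\,o^\top Po\le\Big(\tfrac14+s\max_{i\ne l}|P_{il}|\Big)A^2\le\tfrac12A^2,\qquad\tilde{\mathbb E}\Big(\sum_io_i\,v^\top\xi_i\Big)^2\le CLsA^2.$$
For $C_2$ large enough, it follows that
$$g_{v,s}\le v^\top\Theta v+\frac1n\sup_{A\ge0}\Big(2\sqrt{CLs}\,A-\tfrac12A^2\Big)\le v^\top\Theta v+\tau s.$$

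For $s>s_0$, we have $\tau s\ge cC_2\delta\ge2\delta$, so the cap minus $\tau s$ is at most $v^\top\Theta v$. Thus no term in the maximum exceeds $v^\top\Theta v$. ∎
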